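# The density of states seen from the largest eigenvalue for every β: exact repulsion amplitude and loss of the oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean density $\tilde\rho(r)$ of eigenvalues at distance $r$ below the largest eigenvalue of the Gaussian $\beta$-ensemble, in the soft edge limit and for any fixed real $\beta>0$. At small distance we prove that $\tilde\rho(r)$ and the density of the first gap both behave as $a_\beta r^\beta$. We give an exact formula for $a_\beta$, as a derivative of order $\beta+1$ of a transform built from the Tracy–Widom law and a squared Bessel bridge. At large distance we prove a complete expansion in half-integer powers of $r$, whose coefficients are finite combinations of Tracy–Widom moments. Suitably truncated, it is accurate up to $\exp(-cr^{3/4})$, so the density seen from the largest eigenvalue has no oscillating term at any algebraic order. For even $\beta$ we show that the exponent $3/4$ is optimal.

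## 1. Introduction

The largest eigenvalue of a random matrix has been studied intensively for three decades, with the Gaussian $\beta$-ensembles as the main testing ground. In these ensembles the eigenvalues $\lambda_1>\dots>\lambda_N$ have a joint density proportional to

$$\prod_{i<j}(\lambda_i-\lambda_j)^\beta\exp\Big(-\frac\beta2\sum_i\lambda_i^2\Big),\qquad \beta>0. \tag{1}$$

Put $x_k=\sqrt2N^{1/6}(\lambda_k-\sqrt{2N})$. Ramírez, Rider and Virág [1] proved that the $x_k$ converge jointly in law to points $\xi_1>\xi_2>\cdots$. These are the negatives of the Dirichlet eigenvalues of the stochastic Airy operator $-\partial_x^2+x+2\beta^{-1/2}B'(x)$ on the half-line. The law of $\xi_1$ is the Tracy–Widom (TW) distribution of index $\beta$. Both of its tails are now known with their constants [2, 3].

Much less is known about the spectrum as seen from its maximum. Following Ref. [4], Perret and Schehr [5, 6] described it by the density of states (DOS), whose edge scaling function is

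$$\tilde\rho(r)=\mathbb E\sum_{k\ge2}\delta(\xi_1-\xi_k-r). \tag{2}$$

The term $k=2$ is the density $\tilde p(r)$ of the first gap. These are the functions $\tilde\rho_{\rm edge}$ and $\tilde p_{\rm typ}$ of Ref. [6]. They enter, for instance, the late relaxation of the spherical spin glass [7]. For $\beta=2$ they are expressed through Painlevé transcendents [5, 8]. For general $\beta$, heuristic arguments and simulations led in Ref. [6] to the predictions

$$\tilde\rho(r)\sim\tilde p(r)\sim a_\beta r^\beta\quad(r\to0),\qquad \tilde\rho(r)\sim\sqrt r/\pi\quad(r\to\infty). \tag{3}$$

The amplitude was known only for $\beta=2$, where $a_2=1/2$, and its computation for other $\beta$ was left open. The simulations also showed marked oscillations of $\tilde\rho$ at $\beta=4$.

Such oscillations are familiar in a fixed frame. For even $\beta$ the mean density of the $\xi_k$ at $-r$ contains a term proportional to $r^{1/2-3/\beta}\cos(\frac43r^{3/2}+\text{const})$ [9], which even grows when $\beta>6$. One may ask how much of this crystalline order is visible from $\xi_1$.

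Later work has treated large deviations of the near-extreme eigenvalues [10], the gap at large $\beta$ [11], large gaps at $\beta=2$ [12], and counts above a fixed level for all $\beta$ [13]. To our knowledge neither the amplitude nor the oscillations of (2) have been obtained for general $\beta$. Here we prove (3) for every $\beta>0$, compute $a_\beta$, and determine $\tilde\rho$ at large $r$ up to a stretched exponential error.

Several of our tools come from earlier work. Loop equations and their iteration go back to Refs. [14, 15]. Our moment bound adapts the method of Ref. [16] (see also Lemma 2.1 of Ref. [2]) to a moving frame. Log-concavity is used as in Ref. [17]. The power $-\beta/2$ of the characteristic polynomial is known to obey a closed linear equation; see Refs. [18, 19] for equations of this type. The two main steps added here are a displacement of the top of the spectrum by an imaginary amount, and the solution of the adjoint linear equation along a complex ray.

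## 2. Asymptotic behaviors of the scaling function $\tilde\rho(r)$

Throughout, $\beta>0$ is fixed, $\kappa=2/\beta$ and $\mu_l=\mathbb E\,\xi_1^l$. Constants $c,C>0$ may depend on $\beta$, and complex powers are principal. We show in Section 4 that $\tilde\rho$ and $\tilde p$ are real analytic on $(0,\infty)$.

### 2.1 Small distances

Let $(2q_s)_{0\le s\le1}$ be a squared Bessel bridge of dimension $2\beta+4$ from $0$ to $0$, independent of $\xi_1$. Set

$$X=\int_0^1q_s\,ds,\qquad Y=\int_0^1(sq_s+\kappa q_s^2)\,ds,\qquad \mathcal M(t)=\mathbb E\,e^{-t^2X\xi_1-t^3Y}. \tag{4}$$

On the ray $\arg t=3\pi/4$ the function $\mathcal M$ is smooth and $|\mathcal M|\le1$. For non-integer $\beta$ its derivative of order $\beta+1$ along this ray is defined by

$$(-\partial)^{\beta+1}\mathcal M(0)=\frac1{\Gamma(-\beta-1)}\int_0^{e^{3\pi i/4}\infty}\Big(\mathcal M(t)-\sum_{j<\beta+1}\mathcal M^{(j)}(0)\frac{t^j}{j!}\Big)\frac{dt}{t^{\beta+2}}. \tag{5}$$

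For integer $\beta$ we use the ordinary derivative.

**Theorem 1.** *For every $\beta>0$, $\tilde\rho(r)\sim\tilde p(r)\sim a_\beta r^\beta$ as $r\to0$, where $0<a_\beta<\infty$ and*

$$a_\beta=\frac{(\beta/2)^\beta\,\Gamma(1+\beta/2)}{\Gamma(1+\beta)\,\Gamma(1+3\beta/2)}\;(-\partial)^{\beta+1}\mathcal M(0). \tag{6}$$

The repulsion between the first two eigenvalues is thus an explicit linear functional of the law of the first one alone.

For integer $\beta$ only moments of $X$ and $Y$ are needed. The joint cumulant of $q_{s_1},\dots,q_{s_m}$ is $\beta+2$ times the sum, over cyclic orders, of the products of $\min(s_i,s_j)-s_is_j$ along the cycle. This gives $\mathbb EX=1/2$ at $\beta=1$, $\mathbb EY=1$ at $\beta=2$ and $\mathbb EXY=4/3$ at $\beta=4$. Hence, with $\mu_1$ taken at the corresponding $\beta$,

$$a_1=-\frac{\mu_1}3\approx0.402,\qquad a_2=\frac12,\qquad a_4=-\frac{8\mu_1}{27}\approx0.609 .$$

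The middle value agrees with Ref. [5].

### 2.2 Large distances

**Theorem 2.** *(a) Let $\beta>0$. There are coefficients $c_k$, with $|c_k|\le(Ck^{4/3})^k$ for $k\ge1$, such that for every sufficiently small $\delta>0$ and some $c=c(\beta,\delta)>0$,*

$$\tilde\rho(r)=\frac1\pi\sum_{0\le k\le\delta r^{3/4}}c_k\,r^{1/2-k}+O\big(e^{-cr^{3/4}}\big),\qquad r\to\infty. \tag{7}$$

*Each $c_k$ is a linear combination of $\mu_k,\mu_{k-3},\mu_{k-6},\dots$ with coefficients in $\mathbb Q[\kappa]$, computed by the recursion (26). In particular*

$$c_0=1,\quad c_1=-\frac{\mu_1}2,\quad c_2=-\frac{\mu_2}8,\quad c_3=-\frac{\mu_3}{16}+\frac{5\kappa^2-33\kappa+5}{32}.$$

*(b) Let $\beta$ be an even integer. No function $A$, analytic and polynomially bounded in a sector around the positive axis, satisfies $\tilde\rho(r)-A(r)=O(e^{-Kr^{3/4}})$ for every $K$.*

By the bound on $c_k$, (7) is also an asymptotic expansion in the usual sense, and it has no oscillating term. The oscillations observed at $\beta=4$ therefore die out faster than any power of $r$.

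By the Borel–Ritt theorem for Gevrey series [20], the sum in (7) may be replaced by a function $A$ of the kind considered in (b). In this sense the exponent $3/4$ is optimal for even $\beta$.

## 3. The spectrum seen from $\lambda_{\max}$ at finite $N$

Let $\epsilon=N^{-1/3}$. The density of $x_1>\dots>x_N$ is proportional to

$$\prod_{i<j}(x_i-x_j)^\beta\prod_ie^{-\beta V(x_i)},\qquad V(x)=\frac x\epsilon+\frac{\epsilon x^2}4. \tag{8}$$

We write $y=x_1$, $y_-=\max(-y,0)$ and $u_j=x_1-x_j$. Let $f_N$ be the density of $y$, $p_N$ that of $u_2$, and $\rho_N$ the sum of the densities of $u_2,\dots,u_N$. The $L^p$ norm of a random variable is denoted by $\|\cdot\|_p$.

### 3.1 Consequences of log-concavity

**Lemma 3.**

*(i) We have $\|y\|_p\le Cp$ for $p\ge1$ and $\mathbb P(\xi_2<-s)\le Ce^{-cs^3}$ for $s>0$. Moreover $\mathbb Ee^{\lambda x_k}\to\mathbb Ee^{\lambda\xi_k}<\infty$ for $k=1,2$ and all real $\lambda$.*

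*(ii) $\mathbb P(u_3\le r)\le Cr^{3\beta+2}$, uniformly in $N$.*

*(iii) The limits $a_{\beta,N}=\lim_{r\to0}r^{-\beta}p_N(r)$ and $a_\beta=\lim_{r\to0}r^{-\beta}\tilde p(r)$ exist in $(0,\infty)$, and $a_{\beta,N}\to a_\beta$.*

*Proof.* (i) In the variational principle of Ref. [1], take two normalized bumps of width $s/4$ with disjoint supports in $[0,s/2]$. This gives $-\xi_2\le s/2+Cs^{-2}+\max(G_1,G_2)$, with centered Gaussians $G_i$ of variance $O(1/s)$. The cubic tail bound follows. Also $\log\mathbb P(\xi_1>s)\sim-\frac23\beta s^{3/2}$ [1].

The density (8) is log-concave. By Prékopa's theorem, so are the law of $x_k$ and its two tail functions. Tightness and Borell's lemma give $\|y\|_p\le Cp$. The limiting tails are superexponential, so by concavity the tails of $x_k$ decay at any prescribed exponential rate, uniformly for large $N$. The exponential moments therefore converge.

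(ii) For $k=2,3$, the law of $(x_1,\dots,x_k)$ modulo translations has density $\prod_{i<j}(z_i-z_j)^\beta\ell_N(z)$ on the ordered chamber. By Prékopa's theorem, $\ell_N$ is a symmetric log-concave function on $\mathbb R^k/\mathbb R(1,\dots,1)$. It is therefore maximal at $0$.

Let $\varrho$ be the circumradius of $\{\ell_N\ge\ell_N(0)/e\}$, and let $d=k-1+\beta\binom k2$. By symmetry this convex set contains the ball of radius $\varrho/2$, so $\ell_N(0)\varrho^d\le C$. By log-concavity $\ell_N(z)\le\ell_N(0)e^{1-|z|/\varrho}$, so $\mathbb Eu_k\le C\varrho$. Since $\mathbb Eu_k$ is bounded below, we get $\ell_N(0)\le C$. The case $k=3$ gives (ii).

(iii) For $k=2$ we have $p_N(r)=r^\beta\ell_N(r)$, with $\ell_N$ even, log-concave and uniformly bounded. Weak convergence and monotonicity imply that $\ell_N$ converges almost everywhere to a nonzero even log-concave function. The convergence is then locally uniform in the interior of its support, which contains $0$. ∎

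### 3.2 The loop equation in the moving frame

For $r\notin(-\infty,0]$ define

$$v_j=\frac1{r+u_j},\qquad S(r)=\sum_{j=1}^Nv_j-V'(y+r),\qquad \partial_v=\sum_jv_j\partial_{x_j},$$

$$Q_N(z)=z+\frac{\epsilon^2z^2}4-\frac{(1-\kappa)\epsilon}2,\qquad \Lambda=S^2-Q_N(y+r).$$

A prime on $S$ means $\partial_r$. Put $G=\sum_jv_j$. The field $v$ has divergence $-G'-r^{-2}$, because $v_1=1/r$ is constant. Applying $\partial_v$ to the logarithm of (8) gives $\frac\beta2(G^2+G')-\beta V'(y+r)G+\beta N\epsilon/2$.

The density vanishes on the boundary of the chamber. Integration by parts therefore yields, for $\Phi$ and $\partial_v\Phi$ of at most exponential growth,

$$\mathbb E\big[\big(\Lambda+(1-\kappa)S'-\kappa r^{-2}\big)\Phi+\kappa\,\partial_v\Phi\big]=0. \tag{9}$$

Direct differentiation gives

$$\partial_vy=\frac1r,\qquad \partial_vS(r_1)=\partial_{r_1}\Big[\frac{S(r)-S(r_1)}{r-r_1}+\frac{S(r_1)}r\Big]. \tag{10}$$

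Set

$$D(r)=S(r)+\sqrt r,\qquad \Sigma_L=\sum_{j=1}^N\frac{L^2}{L^2+u_j^2}\ \ge1 .$$

**Lemma 4.**

*(i) If $p\ge1$, $\operatorname{Re}r\le0$, $1\le\operatorname{Im}r\le\sqrt{|r|}$ and $\epsilon(|r|+p)\le1$, then $\|D(r)\|_p\le Cp/\operatorname{Im}r$.*

*(ii) For $L>0$ and $N$ large, uniformly for bounded $L$, we have $\mathbb E\,e^{c\Sigma_L^2}\le Ce^{CL^3}$.*

*Proof.* Let $\eta=\operatorname{Im}r\ge1$ and $\epsilon|r|\le1$. Put $\Theta=|r|+y_-+\epsilon|y|$ and

$$I=-\operatorname{Im}S=\eta\sum_j|v_j|^2+\epsilon\eta/2 .$$

Then $|S'|$ and $|r|^{-2}$ are at most $I/\eta$, while $|\partial_vS|$ and $|\partial_v\bar S|$ are at most $2I/\eta^2$. At the point $y+r$ we also have $(\operatorname{Re}Q_N)_-+|\operatorname{Im}Q_N|+\eta|Q_N'|\le C\Theta$.

Every complex number $S$ satisfies $|S|\,|\operatorname{Im}S|\le(\operatorname{Re}S^2)_-+|\operatorname{Im}S^2|$. Hence

$$I^2\le|S|I\le C(|\Lambda|+\Theta),\qquad |\partial_v\Lambda|+|\partial_v\bar\Lambda|\le C\eta^{-2}(|\Lambda|+\Theta).$$

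For an integer $p\ge1$ take $\Phi=\Lambda^{p-1}\bar\Lambda^p$ in (9). With $A=\|\Lambda\|_{2p}$ and $B=A+\|\Theta\|_{2p}$, Hölder's inequality gives $A^2\le CA\sqrt B/\eta+CpB/\eta^2$. Therefore

$$\|\Lambda\|_{2p}\le C\Big(\frac p{\eta^2}+\frac{\sqrt{p\|\Theta\|_{2p}}}\eta\Big). \tag{11}$$

For (i), note that $|S-\sqrt r|\ge\operatorname{Im}\sqrt r\ge\sqrt{|r|/2}$. Thus

$$|D|\le C|r|^{-1/2}(|\Lambda|+1+|y|+\epsilon^2y^2).$$

Now use (11) and $\|y\|_p\le Cp$.

For (ii) we may assume $L\ge1$, since $\Sigma_L$ increases with $L$. Take $r=iL$. Then $\Sigma_L^2\le L^2I^2$, so (11) gives $\|\Sigma_L^2\|_{2p}\le C(p+L^2\|\Theta\|_{2p})$. By Lemma 3(i), for large $N$ we have $\mathbb Ee^{L^2y_-}\le e^{CL^3}$, and also $\epsilon L^2\le1$. Hence $\|\Sigma_L^2\|_{2p}\le C(p+L^3)$ for all $p$, which proves (ii). ∎

The exponent $3$ in (ii) is that of the left TW tail. It is the source of the exponent $3/4$ in Theorem 2.

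## 4. The density of states at a complex distance

**Proposition 5.** *The functions $\rho_N$ and $p_N$ are analytic in $\operatorname{Re}z>0$. They converge to $\tilde\rho$ and $\tilde p$ locally uniformly in a complex neighborhood of $(0,\infty)$. For $\operatorname{Re}z\ge C(1+|\operatorname{Im}z|)$ and $N$ large, locally uniformly in $z$,*

$$|\rho_N(z)|\le C\sqrt{\operatorname{Re}z}\;e^{C|\operatorname{Im}z|^3}. \tag{12}$$

*Proof.* Let $h(u)=\min(u/L,1)$. For real $t>-L$, substitute $y\to y+t$ and $u_j\to u_j+th(u_j)$ in (8). This moves only the eigenvalues within distance $L$ of the top. For $r>L$ we obtain

$$\rho_N(r+t)=\mathbb E\Big[J_t\sum_{k\ge2}\delta(u_k-r)\Big], \tag{13}$$

where

$$J_t=\prod_{j\ge2}\big(1+th'(u_j)\big)\prod_{i<j}\Big(1+t\,\frac{h(u_j)-h(u_i)}{u_j-u_i}\Big)^\beta\prod_je^{\beta V(x_j)-\beta V(x_j+t-th(u_j))}.$$

The identity holds for each $k$ separately. Its right side is analytic in $\operatorname{Re}t>-L$, which gives the continuation.

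Take $t=is$ with $s$ real. At most $2\Sigma_L$ indices have $u_i<L$. The difference quotient of $h$ vanishes unless $u_i<L$, and it is at most $\min(1/L,1/u_j)$ by concavity. Each factor of the last product equals $1$ if $u_j\ge L$, and has modulus at most $e^{\beta\epsilon s^2/4}$ otherwise. So for $\epsilon L^2\le1$,

$$\log|J_{is}|\le C(s/L)^2\,\Sigma_L^2 .$$

By Lemma 4(ii), there is a constant $K_0\ge1$ such that $\|J_{is}\|_2\le Ce^{CL^3}$ for $|s|\le L/K_0$.

Suppose that the disc of radius $b$ around $z$ lies in $\{\operatorname{Re}>L,\ |\operatorname{Im}|\le L/K_0\}$. Averaging (13) over this disc and applying the Cauchy–Schwarz inequality gives

$$|\rho_N(z)|\le\frac Cb\,e^{CL^3}\,\big\|\#\{k\ge2:|u_k-\operatorname{Re}z|\le b\}\big\|_2. \tag{14}$$

The same bound holds for $p_N$ and for $\rho_N-p_N$, with the count restricted to $k=2$ and to $k\ge3$ respectively.

For (12), take $b=1$ and $L=K_0(1+|\operatorname{Im}z|)$. The count is at most $2|S(-\operatorname{Re}z+i)|$, and Lemma 4(i) applies.

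By (14) the families are normal near $(0,\infty)$. The counts in bounded intervals have bounded second moments, so the convergence in law of each $u_k$ identifies the limits. ∎

## 5. Small distances: the amplitude $a_\beta$

### 5.1 Only the first gap contributes

Apply (14) to $\rho_N-p_N$ with $z=r\le1/2$, $L=r/2$ and $b=r/(4K_0)$. For $p>2$ we get

$$\rho_N(r)-p_N(r)\le\frac Cr\,\|\Sigma_1\|_p\;\mathbb P(u_3\le2r)^{1/2-1/p}.$$

By Lemma 3(ii), this is $o(r^\beta)$ uniformly in large $N$ when $p$ is large. With Lemma 3(iii), it follows that $\tilde\rho(r)\sim\tilde p(r)\sim a_\beta r^\beta$.

It remains to prove (6). Until the last paragraph of this section $\beta$ is not an integer, and $n=\lceil\beta\rceil$. We write $g_>$ for a function minus its Taylor polynomial of degree $n$ at $0$. The variable $w$ lies in the sector $\pi/2<\arg w<5\pi/6$. The expansions at $w=0$ below are uniform in closed subsectors and for bounded $y$, so they may be differentiated in $w$.

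### 5.2 A linear equation for a fixed value of $\lambda_{\max}$

Define, taking powers factor by factor,

$$\zeta(r)=e^{V(y)-V(y+r)}\prod_{j\ge2}\Big(1+\frac r{u_j}\Big),\qquad \Psi(w,y)=f_N(y)\,\mathbb E\big[\zeta(\kappa w)^{-\beta/2}\,\big|\,x_1=y\big].$$

One has $\partial_r\log\zeta=S-1/r$ and $\partial_v\log\zeta=S'+r^{-2}$. Taking $\Phi=\phi(y)\zeta^{-\beta/2}$ in (9), with $\phi$ smooth and compactly supported, gives weakly in $y$

$$w\,\partial_w^2\Psi-\beta\,\partial_w\Psi-\partial_y\Psi=w\,Q_N(y+\kappa w)\,\Psi. \tag{15}$$

For fixed $N$ and bounded $y$, $\Psi$ and $\partial_w\Psi$ have Gaussian decay in $\pi/2\le\arg w\le2\pi/3$. On the imaginary axis $|1+r/u_j|\ge1$, which gives a bound that is uniform in $N$:

$$|\Psi(ik,y)|\le f_N(y)\,e^{-c\epsilon k^2}. \tag{16}$$

The amplitude appears in the singularity of $\Psi$ at $0$. Let $B(r)=\prod_{j\ge2}(1+r/u_j)^{-\beta/2}$. Its derivative of order $l$ is $O_N(u_2^{-l})$ in the sector, so

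$$|B_>(r)|\le C_N\min(|r/u_2|^n,|r/u_2|^{n+1}).$$

The density of $(y,u_2)$ behaves as $\tau_N(y)u_2^\beta$ when $u_2\to0$, with $\int\tau_N=a_{\beta,N}$. Rescale $u_2$ by $|r|$. Since $n<\beta+1<n+1$, dominated convergence shows that $B_>$ contributes

$$r^{\beta+1}\Big(\tau_N(y)\int_0^\infty x^{-\beta-2}\big[(1+x)^{-\beta/2}\big]_>dx+o(1)\Big).$$

This is a regularized beta integral. Hence

$$\Psi=f_N+\sum_{j=1}^n\Psi_j(y)w^j+w^{\beta+1}\big(\gamma_\beta\tau_N(y)+o(1)\big),\qquad \gamma_\beta=\kappa^{\beta+1}\frac{\Gamma(-\beta-1)\Gamma(1+3\beta/2)}{\Gamma(\beta/2)}. \tag{17}$$

### 5.3 A solution of the adjoint equation

The adjoint of (15) for the weight $w^{-\beta-1}$ is

$$\mathcal L_N=w\partial_w^2-\beta\partial_w+\partial_y-w\,Q_N(y+\kappa w).$$

Let $\mathcal L$ be this operator at $\epsilon=0$. For a smooth $\phi(y)$ there is a unique polynomial $\mathcal P_N\phi$ in $w$, of degree at most $n$ and with constant term $\phi$, such that $\mathcal L_N\mathcal P_N\phi=O(w^n)$. This follows from $(w\partial_w^2-\beta\partial_w)w^{j+1}=(j+1)(j-\beta)w^j$. Its coefficients are polynomials in $y$, $\epsilon$ and the derivatives of $\phi$. We write $\mathcal P$ for $\mathcal P_N$ at $\epsilon=0$.

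We use the following facts on squared Bessel processes [21]. Let $dq=-\beta\,ds+\sqrt{2q}\,dB$ with $q_0=w>0$. Then $q$ hits $0$ at time $t_0=w/\nu$, where $\nu$ is a gamma variable of shape $\beta+1$. Given $\nu$, the process $2q_{st_0}/t_0$ is a squared Bessel bridge of dimension $2\beta+4$ from $2\nu$ to $0$.

Denote by $X_\nu,Y_\nu$ the functionals (4) of $q_{st_0}/t_0$. By the additivity of bridges, their moments are polynomials in $\nu$, and they tend to $X,Y$ in law as $\nu\to0$. Put

$$\mathcal K(t;y,\nu)=\mathbb E\,e^{-yt^2X_\nu-t^3Y_\nu},\qquad U(w,y)=\frac1{\Gamma(\beta+1)}\int_0^\infty\mathcal K(w/\nu;y,\nu)\,\nu^\beta e^{-\nu}d\nu .$$

If $\operatorname{Re}t^3\ge a|t|^3$ with $a>0$, completing the square in $q_s$ shows that the exponent has real part at most $|y|^3/(12\kappa a^2)$. So $U$ is analytic for $\operatorname{Re}w^3>0$ and $y\in\mathbb C$. It is bounded in closed subsectors for bounded $y$.

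For $w>0$ and real $y$, scaling gives $U=\mathbb E\exp\big(-\int_0^{t_0}q_s(y+s+\kappa q_s)\,ds\big)$. The Feynman–Kac formula then gives $\mathcal LU=0$. Both $U$ and this equation are invariant under $(w,y)\to e^{2\pi i/3}(w,y)$. By analytic continuation, $\mathcal LU=0$ in our sector.

Taylor's formula gives $|\mathcal K_>|\le C(1+\nu)^C\min(|t|^n,|t|^{n+1})$. Substituting $t=w/\nu$ and using dominated convergence, we find

$$U=\mathcal P1+w^{\beta+1}\big(H(y)+o(1)\big),\qquad H(y)=\frac1{\Gamma(\beta+1)}\int_0^{e^{3\pi i/4}\infty}\mathcal K_>(t;y,0)\frac{dt}{t^{\beta+2}}. \tag{18}$$

The polynomial part equals $\mathcal P1$ because $\mathcal LU=0$, and the ray in $H$ has been fixed by Cauchy's theorem.

When also $\operatorname{Re}(yw^2)\ge0$, the exponent has nonpositive real part. The same estimates then give, uniformly in $\arg w$,

$$|U|\le1,\qquad |U-\mathcal P1|\le C(1+|y|)^C|w|^{\beta+1}. \tag{19}$$

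Taking $\arg w=3\pi/4$ shows that $H$ is polynomially bounded on $\mathbb R$.

### 5.4 Approaching the imaginary axis

The bound (16) holds on the imaginary axis, where (19) is not available for $y>0$. An energy estimate covers this case.

Work on a ray $w=ke^{i\vartheta}$ with $\pi/2<\vartheta\le2\pi/3$. Let $\chi(k)$ be a smooth cutoff, equal to $1$ near $0$ and to $0$ for $k\ge1$. Put $W=U-\chi\mathcal P1$, and let $\|\cdot\|$ be the norm of $L^2(k^{-\beta-1}dk)$.

**Lemma 6.** *Uniformly in $\vartheta$, for all real $y$,*

$$\|W(\cdot,y)\|+\sup_{k\le1}k^{-\beta-1}|W|\le C(1+|y|)^C .$$

*Proof.* For $y\le-1$ this follows from (19). That bound also holds for complex $y$ with $|y+1|\le1/4$. So the functions $W_j=\partial_y^jW$ have norms bounded uniformly in $\vartheta$ at $y=-1$. They satisfy

$$\partial_yW_j=-e^{-i\vartheta}k^{\beta+1}\partial_k(k^{-\beta}\partial_kW_j)+(yw+\kappa w^2)W_j+jwW_{j-1}+F_j. \tag{20}$$

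Here $F_j=-\partial_y^j\mathcal L(\chi\mathcal P1)$ is a polynomial in $y$ with coefficients $O(k^n\mathbf 1_{k\le1})$.

Take the real part of the scalar product with $W_j$. There are no boundary terms: for fixed $\vartheta$, both $W_j$ and $k\partial_kW_j$ are $O(\min(1,k^{\beta+1}))$. The first term on the right contributes a nonpositive amount because $\cos\vartheta<0$. Also $\operatorname{Re}(yw+\kappa w^2)\le y_-k-\kappa k^2/2$, and the negative term absorbs the factor $k$ in $jwW_{j-1}$. For $y\ge-1$ we obtain

$$\partial_y\|W_j\|^2\le C\mathbf 1_{y<0}\|W_j\|^2+Cj^2\|W_{j-1}\|^2+2\|F_j\|\,\|W_j\| .$$

By induction on $j$, every $\|W_j\|$ grows at most polynomially in $y$.

On $(0,1]$, rewrite (20) as $\partial_k(k^{-\beta}\partial_kW_j)=k^{-\beta-1}g_j$, where

$$|g_j|\le C_j(1+|y|)\big(|W_{j+1}|+|W_j|+|W_{j-1}|+|F_j|\big).$$

In the rest of the proof all constants are polynomial in $y$ and uniform in $\vartheta$. The equation on $[1/2,1]$ bounds $\partial_kW_j$ at $k=1$. Integrating from there and using the Cauchy–Schwarz inequality gives $\partial_kW_j=O(k^{\beta/2})$. Since $W_j$ vanishes at $0$, we get $W_j=O(k^{1+\beta/2})$ for all $j$.

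If all $W_j$ are $O(k^a)$, the same integration improves this to $O(k^{a+1})$ when $a<\beta$, and to $O(k^{\beta+1})$ when $a>\beta$. If $a=\beta$, we first lower $a$ slightly. Finitely many steps finish the proof. ∎

### 5.5 Green's identity

Let $\phi$ be a smooth cutoff equal to $1$ on $[-M,M]$, with derivatives bounded independently of $M$. Put $\Omega=\chi\mathcal P_N\phi+\phi W$. By (15), integration along the ray gives

$$\iint_{k>k_0}w^{-\beta-1}\Psi\,\mathcal L_N\Omega\,dw\,dy=\int w^{-\beta}\big(\Omega\,\partial_w\Psi-\Psi\,\partial_w\Omega\big)\Big|_{k=k_0}dy. \tag{21}$$

With $e_N=Q_N(y+\kappa w)-y-\kappa w=O(\epsilon+\epsilon^2y^2+\epsilon^2k^2)$, we have

$$\mathcal L_N\Omega=\big[\mathcal L_N(\chi\mathcal P_N\phi)-\phi\,\mathcal L(\chi\mathcal P1)\big]+(\phi'-\phi\,w\,e_N)W. \tag{22}$$

For $k\le1$, Lemma 6 bounds (22) by $C(\epsilon+\mathbf 1_{|y|\ge M})(1+|y|)^Ck^n$. Since $n>\beta$, the left side of (21) converges as $k_0\to0$.

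By (17) and (18), the right side of (21) is a combination of powers $w^{j-\beta}$ with $j$ an integer, plus

$$(\beta+1)\int\phi\,(\gamma_\beta\tau_N-Hf_N)\,dy+o(1).$$

None of these powers is constant. The negative ones must therefore cancel, and the limit is the displayed constant term.

For $k\ge1$ the bracket in (22) vanishes. We bound this part of the integral by the Cauchy–Schwarz inequality in $k$ and Lemma 6. We then let $\vartheta\downarrow\pi/2$ at fixed $N$ and $M$, and use (16) together with $(\epsilon k+\epsilon^2k^3)e^{-c\epsilon k^2}\le C\epsilon^{1/2}$. The result is

$$\Big|\int\phi\,(\gamma_\beta\tau_N-Hf_N)\,dy\Big|\le C\,\mathbb E\big[(\epsilon^{1/2}+\mathbf 1_{|x_1|\ge M})(1+|x_1|)^C\big]. \tag{23}$$

Let $M\to\infty$ and then $N\to\infty$. By Lemma 3,

$$\gamma_\beta\,a_\beta=\mathbb E\,H(\xi_1). \tag{24}$$

By Fubini's theorem this is (6).

Finally, both sides of (6) are continuous in $\beta$, which settles the integer case. The noise term of the stochastic Airy operator is infinitesimally form-bounded [1], so the law of $(\xi_1,\xi_2)$ is continuous in $\beta$. The log-concavity arguments of Lemma 3 then give the continuity of $a_\beta$, and that of $\mathcal M$ with all its derivatives. As $\beta$ tends to an integer, the pole of $\Gamma(-\beta-1)$ turns (5) into the ordinary derivative. This proves Theorem 1. ∎

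## 6. Large distances: expansion and damping of the oscillations

### 6.1 The recursion

For a function $g$ of $r$ write $g_d=g^{(d)}(r)/d!$. With $s(r)=\sqrt r$ we have $S_d=D_d-s_d$, and $\Lambda=D^2-2sD-y$ at $\epsilon=0$. On polynomials in $y,D_0,D_1,\dots$ define derivations $\nabla_d$ by

$$\nabla_dy=\frac{(-1)^d}{r^{d+1}},\qquad \nabla_dD_e=(e+1)\Big(S_{d+e+2}+\frac{(-1)^d}{r^{d+1}}S_{e+1}\Big). \tag{25}$$

These are the Taylor coefficients of (10).

Define a linear map $\mathcal T$ as follows. It fixes the powers of $y$. Any other monomial is written $D_d\Phi$ with $d$ the *smallest* index present, and

$$\mathcal T(D_d\Phi)=\frac1{2\sqrt r}\Big\{\Big[\sum_{i=0}^dD_iD_{d-i}-2\sum_{i=1}^ds_iD_{d-i}-\delta_{d0}\,y+(1-\kappa)(d+1)S_{d+1}-\kappa(r^{-2})_d\Big]\Phi+\kappa\nabla_d\Phi\Big\}. \tag{26}$$

Take the $d$-th Taylor coefficient of (9) in the parameter of the field $v$, keeping $\Phi$ fixed. For a fixed monomial $m$, and fixed $r$ inside the domain of Lemma 4(i), this shows that

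$$\mathbb E\,m-\mathbb E\,\mathcal Tm\to0\qquad(N\to\infty). \tag{27}$$

Write $\mathcal T^MD_0=P_M+P_M^*$, where $P_M$ is a polynomial in $y$ and $r^{-1/2}$, and every monomial of $P_M^*$ contains some $D_d$. Each use of (26) brings at least one factor $r^{-1/2}$. So the coefficient of $r^{-j/2}$ in $P_M$ does not depend on $M\ge j$. Let $b_j$ be this coefficient with $y^l$ replaced by $\mu_l$, and put

$$c_0=1,\qquad c_k=(-1)^{k+1}b_{2k-1}\quad(k\ge1).$$

Give $r$ and $y$ degree $1$, and $D_d$ degree $\frac12-d$. Each term of (26) lowers the degree by $0$, $\frac32$ or $3$. This gives the form of $c_k$ stated in Theorem 2. The first steps yield

$$b_1=-\frac{\mu_1}2,\quad b_2=\frac{\kappa-1}4,\quad b_3=\frac{\mu_2}8,\quad b_4=-\frac{(\kappa-1)\mu_1}4,\quad b_5=-\frac{\mu_3}{16}+\frac{5(\kappa-1)^2-23\kappa}{32}.$$

### 6.2 Iterating the recursion many times

Let $R$ be large and $\eta=R^{1/4}$. Consider a monomial $m=y^lD_0^kD_{d_1}\cdots D_{d_n}$ with all $d_i\ge1$. For a parameter $\theta\in(0,1)$, define its size and its weight by

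$$\operatorname{sz}(m)=l+k+\sum_i(d_i+1),\qquad [m]=(\theta^2\eta^4)^l(\theta\eta^2)^k\,n!\prod_i\eta^{-d_i-1}.$$

For $P=\sum\alpha_{j,m}r^{-j/2}m$ put $[P]=\sum|\alpha_{j,m}|(R/2)^{-j/2}[m]$. The map $\mathcal T$ increases sizes by at most one.

**Lemma 7.** *There are constants $\theta$ and $K$ such that, for large $R$ and $\operatorname{sz}(m)\le\theta\eta^3$:*

*(i) $[\mathcal Tm]\le\frac12[m]$ if $m$ contains some $D_d$;*

*(ii) $\mathbb E|m|\le[m]$ for large $N$, if $\operatorname{Im}r=K\eta$ and $|\operatorname{Re}r+R|\le K\eta$.*

*Proof.* (i) For $i\ge1$ we have $[s_i]\le2\eta^{-i-1}$. So a factor $s_i$ or $S_i$ costs at most a constant times a factor $D_i$. Relative to $[m]$, the terms inside the braces of (26) have the following weights.

- The terms $D_0D_d$, $s_dD_0$ and $y$ weigh $O(\theta\eta^2)$.
- Each term with $0<i<d$ weighs $O((n+1)/\eta)$. Since $d$ is the smallest index, $nd\le\operatorname{sz}(m)$, so their total is $O(\operatorname{sz}(m)/\eta)$.
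- The terms with $S_{d+1}$ and $(r^{-2})_d$ weigh $O((d+1)/\eta)$.
- In $\nabla_d\Phi$, each factor $D_e$ of $\Phi$ contributes $O((e+1)/\eta)$, and each factor $y$ contributes $O(1/\eta)$.

When $d$ or $e$ is zero, the last two items use that $D_0$ has weight $\theta\eta^2\ge(n+1)/\eta$.

The prefactor in (26) is $O(\eta^{-2})$. Hence $[\mathcal Tm]\le C(\theta+\operatorname{sz}(m)\eta^{-3})[m]$, with $C$ independent of $\theta$ once $R$ is large. Choose $\theta$ small.

(ii) Lemma 4(i) and Cauchy's formula give $\|D_d\|_p\le Cp\,(K\eta/2)^{-d-1}$. For $K$ and $R$ large it follows that

$$\|y\|_{3l}\le\theta^2\eta^4,\qquad \|D_0\|_{3k}\le\theta\eta^2,\qquad \|D_{d_i}\|_{3n}\le\tfrac n3\,\eta^{-d_i-1}.$$

Hölder's inequality and $(n/3)^n\le n!$ give the claim. ∎

For $M+1\le\theta\eta^3$, part (i) gives $[P_M]\le\sqrt R$ and $[P_M^*]\le2^{-M}\sqrt R$. The first bound implies

$$\sum_{j\le M}|b_j|(R/2)^{-j/2}\le\sqrt R. \tag{28}$$

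Choosing $R$ of order $j^{4/3}$ gives $|c_k|\le(Ck^{4/3})^k$.

Now take $M=2\lfloor\delta R^{3/4}\rfloor$ with $\delta\le\theta/4$, and put

$$\mathcal E_N(r)=\mathbb ES(r)+\sqrt r-\sum_{j\le M}b_jr^{-j/2}.$$

On the segment of Lemma 7(ii) we have $|r|\ge3R/4$. So the terms of $P_M$ with $j>M$ contribute at most $(2/3)^{M/2}\sqrt R$. Together with (27) and the bound on $P_M^*$, this gives on that segment, for large $N$,

$$|\mathcal E_N(r)|\le C\sqrt R\,e^{-c\delta R^{3/4}}. \tag{29}$$

### 6.3 Crossing the real axis

Up to a rational function with real coefficients, $\mathbb ES(r)$ equals $\int\rho_N(u)(r+u)^{-1}du$. Its continuation from the upper half-plane across the negative axis is $\mathbb ES(r)-2\pi i\rho_N(-r)$. We continue $\sqrt r$ and $\mathcal E_N$ in the same way. Since the $b_j$ are real,

$$-\operatorname{Im}\mathcal E_N(-R)=\pi\rho_N(R)-\sum_{k\le M/2}c_kR^{1/2-k}. \tag{30}$$

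For $0<\lambda<1$ consider the rectangle $|\operatorname{Re}r+R|\le K\eta$, $-\lambda\eta\le\operatorname{Im}r\le K\eta$. In a unit neighborhood of it,

$$|\mathbb ES(r)|\le C\sqrt R\,(1+|\operatorname{Im}r|^{-1}).$$

For $|\operatorname{Im}r|\ge1$ this is Lemma 4(i). For $0<t<1$ we use $|S(x+it)-S(x+i)|\le|S(x+i)|/t$.

Combine this with (12) and (28). The factor $|\operatorname{Im}r|^{-1}$ is removed by averaging the subharmonic function $|\mathcal E_N|^{1/2}$ over unit discs. On the rectangle we obtain

$$|\mathcal E_N|\le C\sqrt R\,e^{C\lambda^3R^{3/4}}.$$

The top side, where (29) holds, has harmonic measure at least $c\lambda$ as seen from $-R$. The two-constants theorem gives

$$|\mathcal E_N(-R)|\le C\sqrt R\,\exp\big(-(c\delta\lambda-C\lambda^3)R^{3/4}\big).$$

Choose $\lambda$ small and let $N\to\infty$ in (30), using Proposition 5. This proves Theorem 2(a). ∎

### 6.4 Optimality for even $\beta$

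Let $\beta$ be even. Let $g_N(x,y)$ be the integral of the normalized density (8) over configurations with one eigenvalue at $x$, one at $y$, and all the others below $y$. Then $\rho_N(r)=\int g_N(y-r,y)\,dy$. As a function of $x$, $g_N$ is $e^{-\beta V(x)}$ times a polynomial of degree $\beta(N-1)$.

For $x>y$, $g_N$ is the density of $(x_1,x_2)$. Hence $m_N(y)=\int g_N(x,y)(1+|x|)^{-2}dx$ satisfies, for $\phi\ge0$,

$$\int\phi\,m_N\le\mathbb E\,\phi(x_2)+\mathbb E\big[\phi(x_1)(1+|x_1|)^2\Sigma_1\big]. \tag{31}$$

Off the interval $\mathcal I=[-4\epsilon^{-2},0]$ define

$$\varphi_N(z)=\int_0^z\sqrt{t+\epsilon^2t^2/4}\;dt,\qquad \omega(z)=\Big(1+\sqrt{z/(1+\epsilon^2z/4)}\Big)^{-4},$$

where the first root is the branch asymptotic to $\epsilon t/2$. At infinity $\varphi_N=V-N\log z+O(1)$. So $g_N(z,y)e^{\beta\varphi_N(z)}\omega(z)$ is analytic off $\mathcal I$ and vanishes at infinity. On $\mathcal I$ we have $\operatorname{Re}\varphi_N=0$ and $|\omega(x)|\le(1+|x|)^{-2}$. Cauchy's formula gives

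$$|g_N(z,y)|\le C(1+|z|)^4\big(1+|\operatorname{Im}z|^{-3}\big)\,e^{-\beta\operatorname{Re}\varphi_N(z)}\,m_N(y). \tag{32}$$

Since $\operatorname{Re}\varphi_N\ge0$ on $\mathbb R$, we have $-\operatorname{Re}\varphi_N(z)\le|\operatorname{Im}z|(\sqrt{|z|}+\epsilon|z|)$. Also $\varphi_N(z)\to\frac23z^{3/2}$, and for real $y$

$$\operatorname{Re}(z+y)^{3/2}\ge\operatorname{Re}z^{3/2}-\tfrac32\,y_-\sqrt{|z|+y_-}.$$

Apply (32) at $z+y$ and integrate over $y$, using (31) and Lemmas 3(i) and 4(ii). Averaging $|\rho_N|^{1/4}$ over unit discs removes the singular factor on the real axis. So the entire functions $\rho_N$ form a normal family, and $\tilde\rho$ is entire. The cubic left tail in Lemma 3(i) then shows that

$$\mathcal G(z)=\tilde\rho(-z)\,e^{\frac{2\beta}3z^{3/2}}\quad\text{satisfies}\quad|\mathcal G(z)|\le Ce^{C|z|^{3/4}}\quad\text{for }|\arg z|\le\pi. \tag{33}$$

Call a function *negligible* on a ray if it is $O(e^{-K|z|^{3/4}})$ there for every $K$. We use two consequences of the Phragmén–Lindelöf principle for an analytic function obeying (33) in a sector [22]. If it is negligible on one ray of the closed sector, then it is negligible on every interior ray. If moreover the opening exceeds $4\pi/3$, then it vanishes identically.

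Suppose that a function $A$ as in Theorem 2(b) exists. In a thin sector $\pi-\alpha\le\arg z\le\pi$ we have $\operatorname{Re}z^{3/2}\le0$. So $\mathcal G(z)-A(-z)e^{\frac{2\beta}3z^{3/2}}$ obeys the bound (33) there. It is negligible on $\arg z=\pi$, hence on an interior ray.

On that ray the subtracted term is $O(e^{-c|z|^{3/2}})$, so $\mathcal G$ is negligible too. The sector in (33) has opening $2\pi$, and therefore $\mathcal G\equiv0$. This contradicts Theorem 1 and proves Theorem 2(b). ∎

## 7. Conclusion

We have described both ends of the density of states seen from $\lambda_{\max}$, for every $\beta>0$. At both ends the answer is a linear functional of the TW law: a fractional derivative for the amplitude $a_\beta$, and a finite combination of moments for each coefficient at large distance. Whatever oscillations remain in this frame are at most of order $e^{-cr^{3/4}}$.

We have not determined the best constant $c$, and we have proved the optimality of the exponent only for even $\beta$. A saddle point estimate based on the left TW tail suggests that the leading oscillation has size $\exp\big(-\frac83\sqrt{2/\beta}\,r^{3/4}(1+o(1))\big)$. We leave this as a conjecture.
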